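# A SHORT PROOF OF GLOBAL CONVERGENCE FOR AN INTERIOR-POINT ALGORITHM WITH INEXACT STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem for the line-search interior-point algorithm of Curtis, Schenk, and Wächter [*SIAM J. Sci. Comput.*, 32 (2010), pp. 3447–3475]. The theorem concerns an infinite run on a barrier subproblem. The Hessian approximations are assumed bounded, and the problem functions and their first derivatives are assumed bounded and Lipschitz continuous on a convex set containing the iterates and the line-search trial points. The iterates are then asymptotically stationary for the constraint violation, and the dual infeasibility vanishes if the penalty parameter is bounded. If all limit points of the scaled Jacobians have full row rank, then the penalty parameter is bounded and the constraint violation vanishes. The proof rests on one potential function, which is monotone however the penalty parameter grows.

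**Key words.** constrained optimization, interior-point methods, inexact Newton methods, global convergence, rank-deficient Jacobians

**AMS subject classifications.** 49M37, 65K05, 90C26, 90C30, 90C51

## 1. Introduction.

Let $f:\mathbb R^n\to\mathbb R$, $c_{\mathcal E}:\mathbb R^n\to\mathbb R^p$, and $c_{\mathcal I}:\mathbb R^n\to\mathbb R^q$ be continuously differentiable. This paper is about an algorithm of Curtis, Schenk, and Wächter [6] for the problem

$$\min_x\ f(x)\quad\text{s.t.}\quad c_{\mathcal E}(x)=0,\quad c_{\mathcal I}(x)\ge 0. \tag{1.1}$$

The algorithm solves its Newton systems only approximately, and it tolerates nonconvexity and rank-deficient Jacobians. Its main guarantee, [6, Theorem 3.4], describes an infinite run on one barrier subproblem under boundedness and Lipschitz assumptions.

The method extends the equality constrained algorithm of Curtis, Nocedal, and Wächter [5], and so does the analysis. The proof in [6] passes through eight lemmas. Four of them are quoted from [5], where they correspond to eight separate results. The algorithm has since been adapted to noisy functions [3] and used as the inner solver of a sampling method [4]. Related analyses treat stochastic equality constrained problems with rank-deficient Jacobians [1, 8] and bound the slack variables of a stochastic interior-point method [7].

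Our goal is to prove the theorem from the definition of the algorithm alone. Three short lemmas suffice, for the following reasons.

First, the proof in [6], like that of Byrd, Gilbert, and Nocedal [2], divides the shifted penalty function by the penalty parameter $\pi$. The quotient is known to be monotone only after the slacks have been bounded, which takes a separate argument along the iterations at which their norm sets a record. We divide by $\pi-\pi_*$ instead, for a fixed $\pi_*>0$. The part of the penalty term that is set aside in this way dominates the logarithmic barrier. Monotonicity is then immediate, and the bound on the slacks follows from it. We are not aware of an earlier use of this device.

Second, the line search is analyzed twice in [6]: by contradiction, away from stationary points of the constraint violation, and again after $\pi$ has become constant. We analyze it once and show that the model reduction divided by $\pi$ tends to zero. We need no lower bound on the normal step, no comparison of the squared step norm with the model reduction, and no uniform lower bound on the steplengths.

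Third, a single inequality for the tangential step bounds both the search directions and, in the full-rank case, the penalty parameter.

The other ingredients are known, and we prove them where they are used. The Cauchy estimate is standard (see, e.g., [8, Lemma 3.2]), and the Taylor estimate is essentially [6, Lemma 3.5]. The contraction of the dual infeasibility, and the idea of bounding $\pi$ by comparison with the normal step, come from [5]. The passage to problem (1.1) follows [6, Theorem 3.13].

Section 2 restates the algorithm and section 3 contains the proofs. Section 4 explains why our assumption mentions trial points, which the proof in [6] requires but its wording omits. Final remarks are in section 5.

*Notation.* Norms are Euclidean unless marked otherwise. Superscripts in parentheses denote components, $e$ is the vector of ones, and $S=\operatorname{diag}(s)$. We write $a_k\lesssim b_k$ if $a_k\le Cb_k$ for a constant $C>0$ independent of $k$.

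## 2. The interior-point algorithm.

Everything in this section is taken from [6, section 2].

### 2.1. Barrier framework.

For fixed $\mu>0$ and $z=(x,s)$ with $s>0$, the barrier subproblem is to minimize $\varphi(z)$ subject to $c(z)=0$, where

$$\varphi(z):=f(x)-\mu\sum_{i=1}^q\ln s^{(i)},\qquad c(z):=\begin{bmatrix}c_{\mathcal E}(x)\\ c_{\mathcal I}(x)-s\end{bmatrix}.$$

The penalty function is $\phi(z;\pi):=\varphi(z)+\pi\|c(z)\|$. At an iterate $z_k$, we write $c_k:=c(z_k)$ and define the scaled derivatives

$$\gamma_k:=\begin{bmatrix}\nabla f(x_k)\\-\mu e\end{bmatrix},\qquad A_k:=\begin{bmatrix}\nabla c_{\mathcal E}(x_k)^T&0\\ \nabla c_{\mathcal I}(x_k)^T&-S_k\end{bmatrix}.$$

A scaled direction $d_k=(d_k^x,d_k^s)$ moves the iterate along $\widetilde d_k:=(d_k^x,S_kd_k^s)$. Its *model reduction* is

$$\Delta m_k:=-\gamma_k^Td_k+\pi_k\big(\|c_k\|-\|c_k+A_kd_k\|\big).$$

The algorithm maintains $s_k\ge c_{\mathcal I}(x_k)$. Consequently $A_k^Tc_k=0$ implies that $x_k$ is stationary for the violation $\|c_{\mathcal E}(x)\|^2+\|\min\{c_{\mathcal I}(x),0\}\|^2$.

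### 2.2. Acceptable inexact steps.

Fix parameters $\psi,\zeta\ge0$, $\ \omega,\theta,\epsilon_2,\delta_\pi>0$, $\ \epsilon_v\in(0,1]$, and $\eta_1,\eta_2,\kappa,\epsilon_3,\tau\in(0,1)$, and let $\sigma:=\tau\epsilon_3$. Iteration $k$ computes a normal step $v_k$, a direction $d_k=v_k+u_k$, and a displacement $\delta_k$ for the multipliers $\lambda_k$. It uses a symmetric Hessian approximation, whose value after any modifications is denoted by $W_k$. We abbreviate

$$g_k:=\|A_k^Tc_k\|,\qquad h_k:=\|c_k\|-\|c_k+A_kv_k\|,\qquad Q_k:=\max\{\tfrac12u_k^TW_ku_k,\ \theta\|u_k\|^2\}.$$

The steps are judged by four conditions.

*Normal component condition.*

$$\|v_k\|\le\omega g_k\quad\text{and}\quad h_k\ge\epsilon_v\big(\|c_k\|-\|c_k-\beta A_kA_k^Tc_k\|\big)\ \text{ for all }\beta\in[0,\omega]. \tag{2.1}$$

*Dual residual condition.* With $R_k:=\|(\gamma_{k-1}+A_{k-1}^T\lambda_k,\ A_{k-1}v_{k-1})\|$ and $R_0:=\infty$,

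$$\|W_kd_k+\gamma_k+A_k^T(\lambda_k+\delta_k)\|\le\kappa\min\big\{\|(\gamma_k+A_k^T\lambda_k,\ A_kv_k)\|,\ R_k\big\}. \tag{2.2}$$

*Tangential component condition.* Either $\|u_k\|\le\psi\|v_k\|$, or

$$\tfrac12u_k^TW_ku_k\ge\theta\|u_k\|^2\quad\text{and}\quad(\gamma_k+W_kv_k)^Tu_k+\tfrac12u_k^TW_ku_k\le\zeta\|v_k\|. \tag{2.3}$$

*Model reduction condition.*

$$\Delta m_k\ge Q_k+\sigma\pi_kh_k. \tag{2.4}$$

The linear solver stops when one of the following tests is passed.

**Test 1.** The dual residual and tangential component conditions hold, and (2.4) holds with $\pi_k=\pi_{k-1}$.

**Test 2.** One has $g_k\le\epsilon_2\|\gamma_k+A_k^T\lambda_k\|$ and

$$\|\gamma_k+A_k^T(\lambda_k+\delta_k)\|\le\kappa\min\{\|\gamma_k+A_k^T\lambda_k\|,\ R_k\}. \tag{2.5}$$

**Test 3.** The dual residual and tangential component conditions hold, and $\|c_k\|-\|c_k+A_kd_k\|\ge\epsilon_3h_k>0$.

**Algorithm 2.1** (inner loop of [6, Algorithm 2.2]). Start from $\pi_{-1}>0$ and $(z_0,\lambda_0)$ with $s_0>0$ and $s_0\ge c_{\mathcal I}(x_0)$. For $k=0,1,2,\dots$:

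1. Compute $v_k$ satisfying (2.1), and $(d_k,\delta_k)$ passing at least one test. If only Test 2 is passed, set $d_k\leftarrow0$.
2. Set $\pi_k\leftarrow\pi_{k-1}$, unless Test 3 is passed and $\pi_{k-1}$ is less than
$$\pi_k^{trial}:=\frac{\gamma_k^Td_k+Q_k}{(1-\tau)(\|c_k\|-\|c_k+A_kd_k\|)}, \tag{2.6}$$
in which case set $\pi_k\leftarrow\pi_k^{trial}+\delta_\pi$.
3. Let $\alpha_k^{\max}$ be the largest $\alpha\in(0,1]$ with $\alpha d_k^s\ge-\eta_1e$. Let $\alpha_k$ be the first of the *trial steplengths* $\alpha=\alpha_k^{\max},\frac12\alpha_k^{\max},\dots$ for which
$$\phi(z_k+\alpha\widetilde d_k;\pi_k)\le\phi(z_k;\pi_k)-\eta_2\alpha\Delta m_k. \tag{2.7}$$
4. Set $z_{k+1}\leftarrow z_k+\alpha_k\widetilde d_k$, and reset $s_{k+1}\leftarrow\max\{s_{k+1},c_{\mathcal I}(x_{k+1})\}$.
5. Choose $\lambda_{k+1}$ such that
$$\|\gamma_k+A_k^T\lambda_{k+1}\|\le\|\gamma_k+A_k^T(\lambda_k+\delta_k)\|. \tag{2.8}$$

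Let $\mathcal P$ be the set of iterations that pass Test 1 or Test 3. Three facts can be read off from the algorithm.

- For $k\in\mathcal P$, (2.4) holds. Indeed, under Test 3 we have $\pi_k\ge\pi_k^{trial}$, so $\Delta m_k\ge Q_k+\tau\pi_k(\|c_k\|-\|c_k+A_kd_k\|)\ge Q_k+\sigma\pi_kh_k$. Otherwise, (2.4) is part of Test 1.
- For $k\notin\mathcal P$, we have $d_k=0$, $\Delta m_k=0$, and $z_{k+1}=z_k$. It will not matter whether $v_k$ is also reset to zero.
- The slack reset increases neither $\varphi$ nor $\|c\|$, so (2.7) gives, for every $k$,
$$\phi(z_{k+1};\pi_k)\le\phi(z_k;\pi_k)-\eta_2\alpha_k\Delta m_k. \tag{2.9}$$

## 3. Analysis of the algorithm.

Like [6, Theorem 3.4], our results describe the sequences that the algorithm generates. That the linear solver eventually passes a test is a separate statement [6, Lemma 3.2], which we neither use nor reprove.

### 3.1. Convergence for a fixed barrier parameter.

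The following is Assumption 3.3 of [6], with the trial points made explicit (see section 4).

*Assumption 3.1.* Algorithm 2.1 generates an infinite sequence, and $\{W_k\}$ is bounded. The points $x_k$, and $x_k+\alpha d_k^x$ for the trial steplengths $\alpha$ tested in step 3, lie in a convex set $X$ on which $f$, $c_{\mathcal E}$, $c_{\mathcal I}$, and their first derivatives are bounded and Lipschitz continuous.

**Theorem 3.2** ([6, Theorem 3.4]). *Under Assumption 3.1, the following hold.*

(a) $A_k^Tc_k\to0$.

(b) *If $\{\pi_k\}$ is bounded, then $\gamma_k+A_k^T\lambda_{k+1}\to0$.*

(c) *If every limit point of $\{A_k\}$ has full row rank, then $\{\pi_k\}$ is bounded, $c_k\to0$, and $\gamma_k+A_k^T\lambda_{k+1}\to0$.*

The proof follows the single quantity

$$r_k:=\Delta m_k/\pi_k,$$

which is nonnegative by (2.4), since $h_k\ge0$ by (2.1). We begin with the potential function.

**Lemma 3.3.** *The sequences $\{c_k\}$, $\{s_k\}$, and $\{A_k\}$ are bounded, and $\sum_k\alpha_kr_k<\infty$.*

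*Proof.* Let $\pi_*:=\pi_{-1}/2$. For $x\in X$ and $s>0$, we have $\|c(z)\|\ge\|s\|-\|c_{\mathcal I}(x)\|$, and hence

$$\phi(z;\pi_*)\ge f(x)-\pi_*\|c_{\mathcal I}(x)\|+\big(\pi_*\|s\|-\mu q\ln\|s\|\big),$$

where the last bracket is absent if $q=0$. The right-hand side is bounded below by a constant $\chi$. For $\pi>\pi_*$, define

$$P(z,\pi):=\frac{\phi(z;\pi)-\chi}{\pi-\pi_*}=\|c(z)\|+\frac{\phi(z;\pi_*)-\chi}{\pi-\pi_*}.$$

The last numerator is nonnegative, so $P(z,\pi)$ is at least $\|c(z)\|$ and is nonincreasing in $\pi$. Since $\pi_{k+1}\ge\pi_k$, (2.9) yields

$$\|c_{k+1}\|\le P(z_{k+1},\pi_{k+1})\le P(z_{k+1},\pi_k)\le P(z_k,\pi_k)-\eta_2\alpha_kr_k.$$

Thus $\|c_k\|$ and $\eta_2\sum_k\alpha_kr_k$ are at most $P(z_0,\pi_0)$. Finally, $\|s_k\|\le\|c_k\|+\|c_{\mathcal I}(x_k)\|$ bounds $s_k$, and hence $A_k$. ∎

The next lemma collects what we need about the steps.

**Lemma 3.4.** *For $k\in\mathcal P$,*

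$$g_k^2\lesssim\|c_k\|\,h_k,\qquad\|d_k\|\lesssim1,\qquad\gamma_k^Td_k+Q_k\lesssim g_k. \tag{3.1}$$

*Proof.* Fix $\beta\in(0,\omega]$ with $\beta\|A_k\|^2\le1$ for all $k$, and let $c_k':=c_k-\beta A_kA_k^Tc_k$. Expanding the square gives $\|c_k'\|^2\le\|c_k\|^2-\beta g_k^2$. The first bound follows, because by (2.1)

$$\beta g_k^2\le\|c_k\|^2-\|c_k'\|^2\le2\|c_k\|\big(\|c_k\|-\|c_k'\|\big)\le2\|c_k\|h_k/\epsilon_v.$$

Next, both alternatives of the tangential component condition imply

$$\gamma_k^Tu_k+Q_k\lesssim\|v_k\|\,(1+\|u_k\|). \tag{3.2}$$

If $\|u_k\|\le\psi\|v_k\|$, the left-hand side is at most $\psi\|v_k\|\big(\|\gamma_k\|+(\tfrac12\|W_k\|+\theta)\|u_k\|\big)$. If (2.3) holds, then $Q_k=\frac12u_k^TW_ku_k$, and the left-hand side is at most $\|v_k\|(\zeta+\|W_k\|\|u_k\|)$.

Now $\|v_k\|\le\omega g_k\lesssim1$ by Lemma 3.3, and $Q_k\ge\theta\|u_k\|^2$. Hence (3.2) gives $\|u_k\|^2\lesssim1+\|u_k\|$, so $u_k$ and $d_k$ are bounded. Adding $\gamma_k^Tv_k$ to (3.2) then gives $\gamma_k^Td_k+Q_k\lesssim\|v_k\|\lesssim g_k$. ∎

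The last lemma is the only analysis of the line search that we need.

**Lemma 3.5.** $r_k\to0$.

*Proof.* Since $\{d_k\}$ is bounded, $\alpha_k^{\max}\ge\bar\alpha$ for a constant $\bar\alpha>0$. For $t\ge-\eta_1$ we have $\ln(1+t)\ge t/(1+t)\ge t-t^2/(1-\eta_1)$. Together with the Lipschitz continuity of the derivatives, this shows that each tested steplength $\alpha$ satisfies

$$\begin{aligned}\varphi(z_k+\alpha\widetilde d_k)&\le\varphi(z_k)+\alpha\gamma_k^Td_k+O(\alpha^2),\\ \|c(z_k+\alpha\widetilde d_k)\|&\le\|c_k+\alpha A_kd_k\|+O(\alpha^2)\le(1-\alpha)\|c_k\|+\alpha\|c_k+A_kd_k\|+O(\alpha^2),\end{aligned}$$

uniformly in $k$. As $\pi_k\ge\pi_{-1}$, there is therefore a constant $L>0$ with

$$\phi(z_k+\alpha\widetilde d_k;\pi_k)-\phi(z_k;\pi_k)\le\pi_k\big(-\alpha r_k+L\alpha^2\big). \tag{3.3}$$

Thus (2.7) can reject $\alpha$ only if $L\alpha>(1-\eta_2)r_k$. Either $\alpha_k=\alpha_k^{\max}$ or $2\alpha_k$ was rejected, so

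$$\alpha_k\ge\min\{\bar\alpha,\ (1-\eta_2)r_k/(2L)\}.$$

Since $\alpha_kr_k\to0$ by Lemma 3.3, it follows that $r_k\to0$. ∎

*Proof of Theorem 3.2.* Let $E_k:=\|\gamma_k+A_k^T\lambda_{k+1}\|$. Dividing (2.4) by $\pi_k$, and using (3.1) and the boundedness of $c_k$, we obtain

$$\|u_k\|^2/\pi_k+g_k^2\lesssim r_k\qquad\text{for }k\in\mathcal P. \tag{3.4}$$

(a) If $\mathcal P$ is infinite, then $g_k\to0$ along $\mathcal P$ by (3.4) and Lemma 3.5. The iterate does not move outside $\mathcal P$, so any other $g_k$ equals its value at the next index in $\mathcal P$. Hence $g_k\to0$.

If $\mathcal P$ is finite, then $z_k$ is eventually constant, and so $\|\gamma_k+A_k^T\lambda_k\|=E_{k-1}$ for large $k$. Test 2 and (2.8) then give $E_k\le\kappa E_{k-1}$ and $g_k\le\epsilon_2E_{k-1}$. Again $g_k\to0$.

(b) By (a) and (2.1), $v_k\to0$. As $\{\pi_k\}$ is bounded, (3.4) gives $\|d_k\|\lesssim\|v_k\|+\sqrt{r_k}$ on $\mathcal P$, while $d_k=0$ elsewhere. Thus $d_k\to0$. Combining (2.8) with (2.2) or (2.5), we find for every $k\ge1$ that

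$$E_k\le\kappa R_k+\|W_kd_k\|\le\kappa E_{k-1}+\big(\|A_{k-1}v_{k-1}\|+\|W_kd_k\|\big).$$

The bracket tends to zero and $\kappa<1$, so $E_k\to0$.

(c) The sequence $\{A_k\}$ is bounded and its limit points have full row rank, so $\|c_k\|\lesssim g_k$ for large $k$. By (a), $c_k\to0$. For large $k\in\mathcal P$, the first bound in (3.1) now improves to $g_k\lesssim h_k$. If the penalty parameter is raised at such an iteration, then Test 3 was passed, and (2.6) and the last bound in (3.1) give

$$\pi_k-\delta_\pi=\pi_k^{trial}\lesssim g_k/h_k\lesssim1.$$

Hence $\{\pi_k\}$ is bounded, and (b) applies. ∎

### 3.2. Convergence for the original problem.

The full algorithm applies Algorithm 2.1 with positive barrier parameters $\mu_j\to0$, each run starting where the previous one ended. For a fixed $\varepsilon\in(0,1)$, run $j$ stops when

$$\|\gamma_k+A_k^T\lambda_{k+1}\|_\infty\le\varepsilon\mu_j\quad\text{and}\quad\|c_k\|_\infty\le\varepsilon\mu_j, \tag{3.5}$$

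and returns $(\hat x_j,\hat s_j,\hat\lambda_j):=(x_k,s_k,\lambda_{k+1})$. This is the test (3.24) of [6] in scaled notation.

**Theorem 3.6** ([6, Theorem 3.13]). *Suppose that any run that does not stop at (3.5) satisfies Assumption 3.1. Then one of the following occurs.*

(i) *Some run $j$ is infinite, and $\|c_k\|_\infty\le\varepsilon\mu_j$ for only finitely many $k$. In this case $A_k^Tc_k\to0$.*

(ii) *Some run $j$ is infinite, and $\|c_k\|_\infty\le\varepsilon\mu_j$ for infinitely many $k$. In this case $A_k^Tc_k\to0$ and $\pi_k\to\infty$.*

(iii) *Every run stops. In this case every limit point $\bar x$ of $\{\hat x_j\}$ is feasible for (1.1). If the gradients of the equality and active inequality constraints are linearly independent at $\bar x$, then there exists $\bar\lambda$ with*

$$\nabla f(\bar x)+\nabla c_{\mathcal E}(\bar x)\bar\lambda_{\mathcal E}+\nabla c_{\mathcal I}(\bar x)\bar\lambda_{\mathcal I}=0,\qquad\bar\lambda_{\mathcal I}\le0,\qquad\bar\lambda_{\mathcal I}^{(i)}c_{\mathcal I}^{(i)}(\bar x)=0\ \text{ for all }i.$$

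In (i), we have replaced the word "never" in [6] by "only finitely many" so that the list is exhaustive.

*Proof.* In an infinite run, $A_k^Tc_k\to0$ by Theorem 3.2(a). If the nondecreasing sequence $\{\pi_k\}$ were bounded in case (ii), then by Theorem 3.2(b) the first inequality in (3.5) would hold for all large $k$, and the run would stop.

In case (iii), pass to a subsequence with $\hat x_j\to\bar x$. The second inequality in (3.5) gives $c_{\mathcal E}(\bar x)=0$ and $\hat s_j\to c_{\mathcal I}(\bar x)\ge0$. The slack block of the first inequality reads $|\hat s_j^{(i)}\hat\lambda_{\mathcal I,j}^{(i)}+\mu_j|\le\varepsilon\mu_j$. Hence $\hat\lambda_{\mathcal I,j}<0$, and the multipliers of the constraints inactive at $\bar x$ tend to zero. The other block gives

$$\nabla f(\hat x_j)+\nabla c_{\mathcal E}(\hat x_j)\hat\lambda_{\mathcal E,j}+\nabla c_{\mathcal I}(\hat x_j)\hat\lambda_{\mathcal I,j}\to0.$$

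By linear independence the remaining multipliers converge, and the limit $\bar\lambda$ has the stated properties. ∎

## 4. The role of the trial points.

This section is not needed for the proofs above. Assumption 3.3 of [6] names only the iterates, but the proofs of Lemmas 3.9 and 3.11 there apply the Taylor estimate at rejected steplengths. Assumption 3.1 records this use.

When $\{x_k\}$ is bounded, the clause on trial points can be dropped. Lemmas 3.3 and 3.4 involve only the iterates, so the trial points lie in a ball, on which the derivatives are uniformly continuous. Then (3.3) holds with $\alpha\nu(\alpha)$ in place of $L\alpha^2$, where $\nu$ is independent of $k$ and $\nu(\alpha)\to0$ as $\alpha\to0$. On a subsequence with $r_k$ bounded away from zero, Lemma 3.3 would force $\alpha_k\to0$. The rejection of $2\alpha_k$ would then give $(1-\eta_2)r_k<\nu(2\alpha_k)\to0$, a contradiction.

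In general the clause cannot be dropped, as the following example shows.

*Example 4.1.* Let $x=(t,y)$, $q=0$, and $c(x)=y$, and let $f(x)=\exp(-t)-2y$ on $X=[0,\infty)\times[-1,0]$. Take $W_k=I$, $\omega=\theta=\eta_2=\frac12$, $\pi_{-1}=1$, and $x_0=(0,-1/\sqrt2)$. Set $w_k=0$ for even $k$ and $w_k=\frac12$ for odd $k$. With $a_k:=\exp(-t_k)$ and $b_k:=w_k+|y_k|/2$, choose

$$v_k=(0,|y_k|/2),\qquad d_k=(a_k,b_k),\qquad\lambda_{k+1}=\lambda_k+\delta_k=2-b_k.$$

For $x_k\in X$, conditions (2.1) and (2.3) hold, and the residual in (2.2) is zero. Moreover, $\gamma_k^Td_k+Q_k<0$, so $\pi_k$ remains equal to 1, and

$$Q_k+h_k\le a_k^2+b_k\le\Delta m_k\le a_k^2+3b_k.$$

Thus Test 1 is passed. A trial point in $X$ reduces $\phi$ by at least $\alpha(\frac12a_k^2+3b_k)$ and so satisfies (2.7).

Let $\alpha_k$ be the first trial steplength whose trial point lies in $X$. It exists because, by induction, $y_k$ is irrational and hence negative. For even $k$ we have $\alpha_k=1$, so $t_k\to\infty$. The discarded trial points therefore form a locally finite set outside $X$. Extend $f$ to $\mathbb R^2$ by the same formula plus smooth bumps around these points, supported off $X$ and tall enough that (2.7) rejects them.

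The sequence is now a run of Algorithm 2.1 that satisfies all of Assumption 3.1 except the clause on trial points. Here $A_k=[\,0\ \ 1\,]$ has full row rank, yet $\|\gamma_k+A_k^T\lambda_{k+1}\|=\|d_k\|\ge\frac12$ for every odd $k$.

## 5. Final remarks.

We have derived the global convergence theorem of [6], under Assumption 3.1, from one monotone potential and the limit $\Delta m_k/\pi_k\to0$. The argument shows where each hypothesis enters. Full row rank is used only through the inequality $\|c_k\|\lesssim\|A_k^Tc_k\|$ for large $k$, so Theorem 3.2(c) remains valid whenever that inequality holds. Lemma 3.3 uses only the descent inequality (2.9) with $\Delta m_k\ge0$, the monotonicity of $\{\pi_k\}$, and the bounds on the problem functions and constraint gradients. It therefore applies to any barrier method with this penalty function and these properties.
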